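\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hB}{\widehat{\mathcal{B}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf On solving misspecified semidefinite programs at the learning rate without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

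\begin{document}
\maketitle

\begin{abstract}
We study a semidefinite program whose objective and constraints depend on a parameter $\theta^*$ that is known only through estimates $\theta_k$ from a separate learning process. Augmented Lagrangian schemes can turn a parameter error $\delta$ into a solution error of order $\delta^{1/(2^d-1)}$ on problems of size $O(d)$. We show that this loss is avoidable. On every semidefinite program that has an optimal solution, our scheme converges to one at the rate at which $\theta_k$ converges to $\theta^*$. It uses an amortized constant number of polynomial-size linear algebra steps per estimate. It needs no Slater point, dual solution, strict complementarity or uniqueness. The constants depend on the instance, as they must for any scheme.
\end{abstract}

\section{Introduction}
Let $\Sy^n$ denote the symmetric $n\times n$ matrices. The problem of interest is
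\begin{equation}
\mathcal X^*(\theta^*):=\argmin_{X\in\Sy^n}\big\{\ip{C(\theta^*)}{X}:\ \cA(\theta^*)X=b(\theta^*),\ X\succeq0\big\},\tag{$\mathcal C(\theta^*)$}
\end{equation}
where $\cA(\theta):\Sy^n\to\mathbb R^m$ is linear. The parameter $\theta^*$ is not given. It solves a learning problem
\begin{equation}
\min_{\theta\in\Theta}\ \ell(\theta),\tag{$\mathcal E$}
\end{equation}
and a scheme for $(\mathcal E)$ reveals one estimate $\theta_k$ per iteration. From $\theta_1,\dots,\theta_k$ one must compute $X_k$ so that the distance $d_{\mathcal X^*(\theta^*)}(X_k)$ tends to zero. We ask whether this distance can be made to decay as fast as the learning error. Two lines of work bear on the question.

\smallskip\noindent{\bf Simultaneous first-order approaches.}
Building on \cite{JS}, Ahmadi, Aybat and Shanbhag \cite{AAS,AAS2} feed $\theta_k$ into an inexact augmented Lagrangian scheme. They assume a dual solution, a zero duality gap, and pseudo-Lipschitz dependence of the Lagrangian minimizers on $\theta$. Later work treats saddle point problems \cite{AY} and variational inequalities \cite{DAYJ}. The rates in \cite{AAS,AAS2,AY,DAYJ} concern infeasibility, suboptimality or a gap function.

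\smallskip\noindent{\bf Error bounds and facial reduction.}
On bounded sets, Sturm's bound \cite{Sturm} converts a residual $\delta$ into a distance $O(\delta^{2^{-d}})$, where $d$ is the singularity degree. The exponent cannot be improved in general; see also \cite{SWW,Pataki}. Facial reduction \cite{BW} restores strict feasibility by passing to the minimal face, but that face is discontinuous in the data. Conditions under which a perturbation leaves it unchanged are given in \cite{SW}.

\smallskip
Consequently, solving $\mathcal C(\theta_k)$ exactly may give a sequence that converges very slowly, or to a wrong point. For linear programs with bounded feasible sets, Voronin \cite{Vor} overcomes this for the optimal value. He uses a penalty to select binding constraints and then removes its bias. In a semidefinite program the faces form a continuum, and the relevant one can be a root of exponentially large multiplicity of its defining equations.

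In this paper we show that, nevertheless, no rate is lost between learning and optimization. If $\mathcal C(\theta^*)$ has a solution and $\|\theta_k-\theta^*\|=O(\delta_k)$, for instance with $\delta_k=q^k$ or $k^{-\alpha}$, our iterates satisfy
\begin{equation}\label{eq:main}
X_k=X^*+\mathcal J\big(\cD(\theta_k)-\cD(\theta^*)\big)+O(\delta_k^2).
\end{equation}
Here $\cD=(\cA,b,C)$ is the data, $X^*$ is an optimal solution, and $\mathcal J$ is a linear map. The scheme thus behaves as if the solution were a differentiable function of the data. The key is a structural theorem: every linear matrix inequality has a canonical flag of subspaces, beginning with its minimal face, that is a \emph{regular} solution of polynomially many rank equations.

Several ideas are borrowed. That fixing the type of a degeneracy can restore good conditioning is due to Kahan \cite{Kahan}, and Zeng \cite{Zeng} developed it for multiple roots of polynomials. General tools for this purpose, such as repeated deflation \cite{LVZ}, can produce systems of exponential size. Eigenvalue decay and fractional exponents along central paths are studied in \cite{Sturm,SWW,BM}, and a related Newton step for rank constraints appears in \cite{SS}. Our rigidity theorem is modeled on the uniqueness of optimal destabilizing flags in invariant theory \cite{Kempf,Kirwan}, although its proof uses none of that theory.

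Section~\ref{sec:pre} gives the assumptions and the scheme, Section~\ref{sec:rate} proves the rate statements and lower bounds, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Matrices carry the Frobenius norm. Linear maps carry the operator norm unless marked $\|\cdot\|_F$. Arithmetic is exact. A \emph{step} consists of polynomially many (in $n,m$) arithmetic operations, elementary function evaluations and spectral decompositions of matrices of polynomial size. We write $\cD^*=\cD(\theta^*)$ and $\cD_k=\cD(\theta_k)$.

\begin{assumption}\label{as:1}
$\mathcal X^*(\theta^*)\neq\emptyset$, and $\|\cD(\theta)-\cD^*\|=O(\|\theta-\theta^*\|)$ as $\theta\to\theta^*$.
\end{assumption}

\begin{assumption}\label{as:2}
$\|\theta_k-\theta^*\|=O(\delta_k)$ for a positive sequence $\delta_k\to0$ such that $\delta_{k+1}\ge c\,\delta_k$ for all $k$ and some $c\in(0,1)$.
\end{assumption}

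\noindent{\bf Remark:} The problems $\mathcal C(\theta_k)$ may be infeasible or unbounded. The model includes the problem $\min\{f(x;\theta):A(\theta)x+b(\theta)\le0,\ x\in\mathcal U\}$ of \cite{AAS} whenever $\mathcal U$ and the epigraph of $f$ have semidefinite representations with coefficients Lipschitz in $\theta$. One adds slacks and splits free variables, and $x$ becomes a fixed linear function of $X$. This covers linear, second-order cone and convex quadratic programs. For the last class, if $M\succeq0$ then $x^\top Mx\le t$ is equivalent to $\left(\begin{smallmatrix}M&Mx\\x^\top M&t\end{smallmatrix}\right)\succeq0$.

\smallskip
We first reduce $\mathcal C(\theta^*)$ to two homogeneous systems. For a linear map $\cB$ from $\Sy^N$ to a Euclidean space, let
\[
\cK(\cB):=\{Y\succeq0:\cB Y=0\},\qquad V(\cB):=\sum_{Y\in\cK(\cB)}\operatorname{range}Y.
\]
The subspace $V(\cB)$ describes the minimal face containing $\cK(\cB)$. For $Y\in\Sy^{n+1}$ with diagonal blocks $(X,t)$, define
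\[
\cB^{\rm f}[\cD]\,Y:=\cA X-tb.
\]
For $Y\in\Sy^{2n+2m+1}$ with diagonal blocks $(X,S,U,U',t)$ of orders $(n,n,m,m,1)$, put $y=\diag(U-U')$. Given $\Lambda\in\Sy^n$, define
\[
\cB^{\rm o}[\cD,\Lambda]\,Y:=\big(\cA X-tb,\ \ S-\Lambda(tC-\cA^\top y)\Lambda,\ \ \ip CX-b^\top y\big).
\]

\begin{lemma}\label{lem:red}
Let Assumption~\ref{as:1} hold, and let $\Lambda^*$ be the orthogonal projector onto the sum of the ranges of the feasible matrices of $\mathcal C(\theta^*)$.
\begin{enumerate}
\item[(i)] The orthogonal projector onto $V(\cB^{\rm f}[\cD^*])$ is $\Lambda^*\oplus1$.
\item[(ii)] Let $\cB=\cB^{\rm o}[\cD^*,\Lambda^*]$. If $Y\in\cK(\cB)$ has range $V(\cB)$, then $t>0$ and $X/t\in\mathcal X^*(\theta^*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For feasible $X'$, the cone contains $X'\oplus1$. Conversely, if $Y$ is in the cone, then $Y\preceq2(X\oplus t)$ and $(X+X')/(t+1)$ is feasible.

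(ii) Restricted to $\{X:X=\Lambda^*X\Lambda^*\}$, the problem has a Slater point and a finite value. Its dual is therefore attained with no gap. So $\cK(\cB)$ has an element with $t=1$, and any element with range $V(\cB)$ has $t>0$. Scale it so that $t=1$. Then $X$ is feasible, and every feasible $X'=\Lambda^*X'\Lambda^*$ satisfies $\ip C{X'}-\ip CX=\ip C{X'}-b^\top y=\ip S{X'}\ge0$.
\end{proof}

The structure of $\cK(\cB)$ will be read from a penalized barrier. For $\mu>0$ and $Y\succ0$, let
\[
\psi(Y):=\tr Y-\log\det Y,\qquad \Phi_\mu(Y;\cB):=\psi(Y)+\frac{1}{2\mu^2}\|\cB Y\|^2 .
\]
This function has a unique minimizer $Y_\mu$. An \emph{$\epsilon$-minimizer} is a point whose value is within $\epsilon$ of the minimum.

\begin{lemma}\label{lem:center}
For every $\cB$ and $\mu>0$, the following hold.
\begin{enumerate}
\item[(i)] $Y_\mu^{-1}-I\in(\ker\cB)^\perp$, $\ \tr Y_\mu\le N$, and $\|\cB Y_\mu\|\le\sqrt N\mu$.
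\item[(ii)] Every $Y\succeq0$ satisfies $Y\preceq\big(\tr Y+\sqrt N\|\cB Y\|/\mu\big)Y_\mu$.
\item[(iii)] If $\|\hB-\cB\|\le\mu$ and $\widehat Y$ is a $1$-minimizer of $\Phi_\mu(\cdot;\hB)$, then $\kappa_N^{-1}Y_\mu\preceq\widehat Y\preceq\kappa_NY_\mu$, where $\kappa_N=21N^{3/2}$.
\item[(iv)] For $\mu<1$, a $\mu$-minimizer can be found in $O\big(N\log((2+\|\cB\|)/\mu)\big)$ Newton steps.
\end{enumerate}
\end{lemma}
\begin{proof}
The optimality condition is $Y_\mu^{-1}=I+\mu^{-2}\cB^\top\cB Y_\mu$. Pairing it with $Y_\mu$ gives $N=\tr Y_\mu+\mu^{-2}\|\cB Y_\mu\|^2$, and (i) follows. Pairing it with $Y$ and using $Y\preceq\ip{Y_\mu^{-1}}{Y}Y_\mu$ gives (ii).

If $\sigma_i$ are the eigenvalues of $Y_\mu^{-1}Y$, then
\begin{equation}\label{eq:breg}
\Phi_\mu(Y;\cB)-\Phi_\mu(Y_\mu;\cB)=\sum_i(\sigma_i-1-\log\sigma_i)+\frac1{2\mu^2}\|\cB(Y-Y_\mu)\|^2 .
\end{equation}
So a $1$-minimizer has all $\sigma_i\in[1/7,7]$. By (i) and (ii), each of the exact minimizers for $\cB$ and $\hB$ is at most $3N^{3/2}$ times the other. This proves (iii).

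For (iv), start from $Y=I$ and the least $\nu=2^j\mu\ge\|\cB\|$ with $j\ge0$. The optimality gap for $\Phi_\nu$ is then at most $N/2$. Alternate between computing a $1$-minimizer and halving $\nu$. By (i) and \eqref{eq:breg}, a $1$-minimizer of $\Phi_\nu$ has penalty term at most $N+2$, so its gap for $\Phi_{\nu/2}$ is at most $3N+7$. These functions are self-concordant. Damped Newton therefore reduces a gap $\gamma$ to $\epsilon\le1$ in $O(1+\gamma+\log\log(4/\epsilon))$ steps \cite[\S9.6]{BV}.
\end{proof}

We now describe the scheme. For orthogonal $Q$ and square $\xi$, put
\[
\cB_QY:=\cB(QYQ^\top),\qquad T_\xi Y:=\xi Y+Y\xi^\top .
\]
A \emph{pattern} consists of a finite chain of coordinate subspaces $F_a\subseteq\Sy^N$, integers $r_a$, and a space $\fk$ of skew-symmetric matrices. The smallest subspace is $F_0=\Sy^{N_0}\oplus0$, which we identify with $\Sy^{N_0}$. Given a pattern, a map $\hB$ and a frame $Q$, take the $r_a$ leading singular vectors of $\hB_Q|_{F_a}$. Let $P_a$ be the orthogonal projector onto the complement of the left vectors. Let $R_a:F_a\to F_a$ be the orthogonal projector onto the complement of the right vectors.

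\begin{algorithm}[ht]
\small
\caption{Tracking a misspecified homogeneous system}\label{alg:track}
Given maps $\cB_1,\cB_2,\dots$ and numbers $\mu_k\in(0,1)$, do the following for $k\ge1$. If $k$ is a power of two, run {\sc Identify}$(\cB_k,\mu_k)$ and then run {\sc Refine}$(\cB_k)$ $k$ times. Otherwise run {\sc Refine}$(\cB_k)$ once. Output
\[
\Pi_k=Q(I_{N_0}\oplus0)Q^\top,\qquad Y^{(k)}=Q(Z\oplus0)Q^\top .
\]
{\sc Identify}$(\hB,\mu)$, with $\tau=(\log(1/\mu))^{-1/2}$:
\begin{enumerate}
\item[(1)] Find a $\mu$-minimizer $\widehat Y$ of $\Phi_\mu(\cdot;\hB)$. Write $\widehat Y=Q\diag(\mu^{\hat w_1},\dots,\mu^{\hat w_N})Q^\top$ with $Q$ orthogonal and $\hat w_1\le\dots\le\hat w_N$.
\item[(2)] Sort the positions $(i,j)$ by $\hat w_i+\hat w_j$, and split them into groups at every gap larger than $\tau$. For each group $a$, let $F_a$ consist of the symmetric matrices supported on that group and the earlier ones. Let $r_a$ be the number of singular values of $\hB_Q|_{F_a}$ above $\tau$. Let $\fk$ consist of the skew-symmetric $\Omega$ with $\Omega_{ij}=0$ whenever $(i,i)$ and $(j,j)$ share a group.
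\item[(3)] Let $Z\in\Sy^{N_0}$ be a $\mu$-minimizer of $\Phi_\mu(\cdot;I-R_0)$.
\end{enumerate}
{\sc Refine}$(\hB)$:
\begin{enumerate}
\item[(4)] Compute $\Omega=\argmin_{\Omega\in\fk}\sum_a\|P_a\hB_Q(I+T_\Omega)R_a\|_F^2$ and set $Q:=Qe^\Omega$.
\item[(5)] Recompute $R_0$ and set $Z:=\argmin_{Z'\in\operatorname{range}R_0}\ \tr Z'+\frac12\|Z^{-1/2}Z'Z^{-1/2}-2I\|^2$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\small
\caption{Simultaneous scheme for $\mathcal C(\theta^*)$}\label{alg:main}
Run two copies of Algorithm~\ref{alg:track}. For $k\ge1$:
\begin{enumerate}
\item[(1)] Feed $\cB^{\rm f}[\cD_k]$ to the first copy. Let $\Lambda_k$ be the leading $n\times n$ block of its output $\Pi_k$.
\item[(2)] Feed $\cB^{\rm o}[\cD_k,\Lambda_k]$ to the second copy. From the blocks of its output $Y^{(k)}$, set $X_k=X/t$ (or $X_k=0$ if $t=0$).
\end{enumerate}
\end{algorithm}

There are at most $N^2$ groups, and lines (4) and (5) minimize convex quadratics over subspaces. So {\sc Refine} is one step. An instruction may fail: the first group may not be a leading block, a projector or minimizer may not be unique, or $Z$ may not be positive definite. In that case Algorithm~\ref{alg:track} outputs identity matrices until the next power of two. The proofs below show that this happens only finitely often.

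\begin{assumption}\label{as:3}
$e^{-\sqrt k}\le\mu_k<1$, $\ \mu_k\to0$, and $\delta_k=o(\mu_k)$.
\end{assumption}

The scheme does not use $\delta_k$ itself. The choice $\mu_k=e^{-\sqrt k}$ serves every linearly convergent learner, and $\mu_k=1/\log(k+2)$ serves every learner with a linear or polynomial rate.

Under these assumptions we prove \eqref{eq:main}. Compared with \cite{AAS,AAS2,AY,DAYJ}, our steps cost more than first-order steps and require a semidefinite representation. In return, the bound is on the distance to a solution and needs no regularity. Compared with \cite{Vor}, it covers nonpolyhedral and unbounded feasible sets, and solutions as well as values. A Gauss--Newton method on strata of fixed inertia is studied for exact data in \cite{BDFL}. Its fast convergence assumes a second-order condition and a constraint qualification. For our finer structure, regularity always holds.

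\section{Rate of convergence analysis}\label{sec:rate}
Until Theorem~\ref{thm:track}, fix $\cB$ with $\cK(\cB)\neq\{0\}$. Write $\cL=\ker\cB$, and let $\Pi$ be the orthogonal projector onto $V(\cB)$. Implicit constants may depend on $\cB$.

We use one fact from real algebraic geometry \cite[Ch.~2--3]{BPR}. A semialgebraic function of $\mu>0$ either vanishes near $0$ or equals $(\gamma+o(1))\mu^r$ as $\mu\downarrow0$, with $\gamma\ne0$ and $r$ rational. In particular, it converges if it is bounded. The path $Y_\mu$ is semialgebraic, since it is the unique positive definite solution of its optimality condition.

\begin{theorem}[\textbf{Weights of a linear matrix inequality}]\label{thm:weights}
There is a symmetric matrix $W$ with $0\preceq W\preceq I$ and $\ker W=V(\cB)$ such that
\[
\widetilde Y_\mu:=\mu^{-W/2}Y_\mu\,\mu^{-W/2}\ \longrightarrow\ \bar Y\succ0\qquad(\mu\downarrow0).
\]
\end{theorem}
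\begin{proof}
For $v\ne0$, write $v^\top Y_\mu v=(\gamma_v+o(1))\mu^{\omega(v)}$ with $\gamma_v>0$ and $\omega(v)$ rational. Lemma~\ref{lem:center}(i) gives $\omega(v)\ge0$, and Lemma~\ref{lem:center}(ii) with $Y=\mu I$ gives $\omega(v)\le1$.

Since $(v^\top Y_\mu v)^{1/2}$ is a norm, the sets $\{v:\omega(v)\ge r\}\cup\{0\}$ form a finite chain of subspaces. Choose an orthonormal basis $v_1,\dots,v_N$ adapted to this chain, and put $W=\sum_i\omega(v_i)v_iv_i^\top$. An eigenvector of $W$ with eigenvalue $r$ lies in $\{\omega\ge r\}$ and is orthogonal to $\{\omega>r\}$, so its order is exactly $r$.

In this basis $\widetilde Y_\mu$ is positive definite with bounded diagonal. It is also semialgebraic, so it converges to some $\bar Y\succeq0$. For every eigenvector $v$ of $W$, we have $v^\top\bar Yv=\gamma_v>0$.

By Lemma~\ref{lem:center}(i)--(ii), $Y_{\mu/2}\preceq2NY_\mu$. Scaling and passing to the limit gives
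\[
2^{-W/2}\,\bar Y\,2^{-W/2}\preceq2N\bar Y .
\]
Hence $\ker\bar Y$ is invariant under $2^{-W/2}$. If it were nonzero, it would contain an eigenvector of $W$, which we have excluded. So $\bar Y\succ0$.

Finally, Lemma~\ref{lem:center}(ii) gives $Y\preceq(\tr Y)Y_\mu$ for $Y\in\cK(\cB)$. The limit of $Y_\mu=\mu^{W/2}\widetilde Y_\mu\mu^{W/2}$ lies in $\cK(\cB)$ and has range $\ker W$. Therefore $V(\cB)=\ker W$.
\end{proof}

For the analysis, choose orthonormal coordinates in which $W=\diag(w_1,\dots,w_N)$ with $0=w_1\le\dots\le w_N$. For real $a$, define
\[
F_a=\{Y\in\Sy^N:Y_{ij}=0\text{ if }w_i+w_j>a\},\qquad r_a=\rank\cB|_{F_a},
\]
and let $\fk=\{\Omega=-\Omega^\top:\Omega_{ij}=0\text{ if }w_i=w_j\}$. With $a$ ranging over the sums $w_i+w_j$, we call this the \emph{correct pattern}.

The next theorem is the core of the paper. It says that no infinitesimal motion of the flag of $W$ preserves all the ranks $r_a$.

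\begin{theorem}[\textbf{Rigidity of the flag}]\label{thm:rigid}
Suppose that $\xi\in\mathbb R^{N\times N}$ satisfies
\begin{equation}\label{eq:tangent}
T_\xi(\cL\cap F_a)\subseteq\cL+F_a\qquad\text{for all }a.
\end{equation}
Then $\xi_{ij}=0$ whenever $w_i>w_j$.
\end{theorem}
\begin{proof}
\noindent{\bf The limiting system.} Let $Y^{[a]}$ be the part of $Y$ on the positions with $w_i+w_j=a$. Put
\[
\cL_0:=\bigoplus_a\{Y^{[a]}:Y\in\cL\cap F_a\},\qquad \cL_\mu:=\mu^{-W/2}\cL\,\mu^{-W/2}.
\]
For $Y\in F_a$ we have
\begin{equation}\label{eq:top}
\mu^{a/2}\mu^{-W/2}Y\mu^{-W/2}\to Y^{[a]} .
\end{equation}
The top parts of a basis of $\cL$ adapted to the chain $\cL\cap F_a$ form a basis of $\cL_0$. Hence $\cL_\mu\to\cL_0$ and $\cL_\mu^\perp\to\cL_0^\perp$.

Let $E_\mu$ be the projection of $Y_\mu$ onto $\cL^\perp$. By Lemma~\ref{lem:center}(i), $E_\mu=O(\mu)$. So the $(i,j)$ entry of $\mu^{-W/2}E_\mu\mu^{-W/2}$ is $O(\mu^{1-(w_i+w_j)/2})$. These matrices therefore have a cluster point $E$ supported on the positions with $w_i=w_j=1$. The same lemma gives $\widetilde Y_\mu^{-1}-\mu^W\in\cL_\mu^\perp$, and $\mu^W\to\Pi$. In the limit,
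\begin{equation}\label{eq:cert}
\bar Y-E\in\cL_0,\qquad \bar Y^{-1}-\Pi\in\cL_0^\perp .
\end{equation}

\noindent{\bf A motion of the flag gives a symmetry.} Suppose that $\beta:=\max\{w_i-w_j:\xi_{ij}\ne0\}$ is positive. Let $\eta\neq0$ be the part of $\xi$ on the positions with $w_i-w_j=\beta$. For $Y\in\cL\cap F_a$,
\[
T_\xi Y\in F_{a+\beta},\qquad (T_\xi Y)^{[a+\beta]}=T_\eta Y^{[a]} .
\]
By \eqref{eq:tangent}, $T_\xi Y=Y'+Y''$ with $Y'\in\cL$ and $Y''\in F_a$. Then $Y'\in\cL\cap F_{a+\beta}$ and $(Y')^{[a+\beta]}=T_\eta Y^{[a]}$. This shows $T_\eta\cL_0\subseteq\cL_0$. Exponentiating, $g_t:=e^{t\eta}$ satisfies $g_t\cL_0g_t^\top\subseteq\cL_0$ for all real $t$.

\smallskip\noindent{\bf No such symmetry exists.} All weights lie in $[0,1]$ and $\beta>0$. So the columns of $\eta$ with $w_j=1$ vanish, as do its rows with $w_i=0$. Hence $g_tEg_t^\top=E$ and $g_t^\top\Pi g_t=\Pi$. By \eqref{eq:cert},
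\begin{align*}
0&=\ip{g_t(\bar Y-E)g_t^\top}{\bar Y^{-1}-\Pi}\\
&=\|\bar Y^{-1/2}g_t\bar Y^{1/2}\|^2-\ip{\bar Y}{\Pi}-\ip{E}{\bar Y^{-1}-\Pi}.
\end{align*}
Thus $g_t$ is bounded in $t$. But $\eta$ is nonzero and strictly triangular, so $g_t$ is a nonconstant polynomial in $t$. This is a contradiction.
\end{proof}

\noindent{\bf Remark:} Take $\cB Y=(Y_{33},\,Y_{22}-2Y_{13})$, for which $W=\diag(0,\frac12,1)$. The face is spanned by $vv^\top$ with $v=(1,0,0)$. With $v_1=1$ fixed, this is a fourfold root of $\cB(vv^\top)=0$. In contrast, \eqref{eq:tangent} for $a=0,\frac12,\frac32$ gives $\xi_{31}=0$, $\xi_{21}=\xi_{32}$ and $\xi_{32}=0$. The conditions away from the face are what determine the face to first order.

\smallskip
We next analyze one refinement. Let $G$ be the group of orthogonal matrices commuting with $W$, and let $g_0$ be the leading $N_0\times N_0$ block of $g\in G$. Conjugation by $g$ is an isometry of each $F_a$ and of $\fk$. So, with the correct pattern, {\sc Refine} commutes with the substitution $(Q,Z)\mapsto(Qg,g_0^\top Zg_0)$, which leaves the outputs unchanged.

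The skew-symmetric matrices are the direct sum of $\fk$ and the Lie algebra of $G$. Every orthogonal $Q$ near $G$ therefore factors uniquely and analytically as $Q=e^\Xi g$, with $\Xi\in\fk$ small and $g\in G$. By Theorem~\ref{thm:weights}, $\cL\cap F_0$ contains a positive definite element of $\Sy^{N_0}$. Let $Z^*$ minimize $\psi$ over this subspace. We define the \emph{error} of the state $(Q,Z)$ as
\[
s:=(\Xi,\ g_0Zg_0^\top-Z^*).
\]
The outputs of Algorithm~\ref{alg:track} are analytic functions of $s$. At $s=0$ they equal $\Pi$ and $Y^*:=Z^*\oplus0$.

\begin{lemma}[\textbf{One refinement}]\label{lem:refine}
There is a linear map $\mathcal G$, depending only on $\cB$, with the following property. If the pattern is correct and $s$ and $\Delta:=\hB-\cB$ are small, then {\sc Refine}$(\hB)$ is well defined and its new error is
\[
s^+=\mathcal G\Delta+O(\|s\|^2+\|\Delta\|^2).
\]
\end{lemma}
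\begin{proof}
We may assume $Q=e^\Xi$. The map $\cB|_{F_a}$ has exactly $r_a$ nonzero singular values, so $P_a$ and $R_a$ are analytic in $(\Xi,\Delta)$ near $0$. Line (4) minimizes $\|\rho+J\Omega\|_F$, where
\[
\rho=(P_a\hB_QR_a)_a,\qquad J\Omega=(P_a\hB_QT_\Omega R_a)_a .
\]
Mark values at $(\Xi,\Delta)=0$ by a circle. Then $R_a^\circ$ projects onto $\cL\cap F_a$ and $P_a^\circ$ projects onto $(\cB F_a)^\perp$. So $J^\circ\Omega=0$ is exactly condition \eqref{eq:tangent} for $\xi=\Omega$. By Theorem~\ref{thm:rigid} and skew-symmetry, $J^\circ$ is injective on $\fk$.

Consequently $\Omega=-(J^\top J)^{-1}J^\top\rho$ is analytic near $0$. Line (5) minimizes a strongly convex quadratic over the range of an analytic projector, so its output is analytic too. By Taylor's theorem, it remains to show that $s^+=O(\|s\|^2)$ when $\Delta=0$.

We have $\cB R_a^\circ=0$ and $P_a^\circ\cB|_{F_a}=0$. So the derivatives of the projectors do not contribute to the derivative of $\rho$. Since $\cB_Q=\cB(I+T_\Xi)+O(\|\Xi\|^2)$, it follows that
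\begin{equation}\label{eq:res}
\rho=J^\circ\Xi+O(\|\Xi\|^2+\|\Delta\|).
\end{equation}
Let $\Delta=0$. Then $\Omega=-\Xi+O(\|\Xi\|^2)$. The new frame is $I+O(\|\Xi\|^2)$, and the recomputed projector is $R_0^\circ+O(\|\Xi\|^2)$. Up to an error $O(\|\Xi\|^2)$, we may thus perform line (5) over $\cL\cap F_0$.

The objective in line (5) is the second-order model of $\psi$ at $Z$, up to a constant. Its minimizer $Z^+$ and the point $Z^*$ satisfy
\[
R_0^\circ\big[\nabla\psi(Z)+\nabla^2\psi(Z)(Z^+-Z)\big]=0=R_0^\circ\nabla\psi(Z^*).
\]
Expanding $\nabla\psi(Z^*)$ at $Z$ gives $R_0^\circ\nabla^2\psi(Z)(Z^+-Z^*)=O(\|Z-Z^*\|^2)$. Since $Z^+-Z^*\in\cL\cap F_0$ and the Hessian is positive definite, $Z^+-Z^*=O(\|Z-Z^*\|^2)$.
\end{proof}

Rigidity also yields an unconditional counterpart of the Lipschitz hypotheses used in earlier work. The minimal face is Lipschitz along perturbations that preserve the pattern.

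\begin{proposition}[\textbf{Stability of the minimal face}]
Let $\hB-\cB$ and $\Xi\in\fk$ be small, let $Q=e^\Xi$, and suppose that $\rank\hB_Q|_{F_a}\le r_a$ for all $a$. Then $V(\hB)=QV(\cB)$ and $\|\Xi\|=O(\|\hB-\cB\|)$.
\end{proposition}
\begin{proof}
The rank conditions say that $\rho=0$. The bound follows from \eqref{eq:res} and the injectivity of $J^\circ$.

Let $\widehat\cL=\ker\hB_Q$. Ranks cannot drop under small perturbations, so each $\widehat\cL\cap F_a$ is close to $\cL\cap F_a$ and has the same dimension. In particular, $\widehat\cL$ contains a positive semidefinite matrix with range $\ker W$. Also, the space $\widehat\cL_0$ of its top parts is close to $\cL_0$. By \eqref{eq:cert}, $\Pi+\widehat\cL_0^\perp$ then contains some $M\succ0$.

Suppose that $Y\in\widehat\cL\setminus F_0$ is positive semidefinite. Its top part $Y^{[a]}\neq0$ has $a>0$ and is positive semidefinite by \eqref{eq:top}. It is orthogonal to $\Pi$ and to $\widehat\cL_0^\perp$, hence to $M$, which is impossible. So $V(\hB_Q)=\ker W$.
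\end{proof}

We now show that the correct pattern can be found from inexact data.

\begin{lemma}[\textbf{Identification}]\label{lem:ident}
For all small $\mu$ and all $\hB$ with $\|\hB-\cB\|\le\mu$, {\sc Identify}$(\hB,\mu)$ returns the correct pattern. The error $s$ of its state tends to $0$ as $\mu\downarrow0$, uniformly in $\hB$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:weights} and Lemma~\ref{lem:center}(iii) give $\kappa^{-1}\mu^W\preceq\widehat Y\preceq\kappa\mu^W$ for a constant $\kappa$. Comparing eigenvalues gives $|\hat w_i-w_i|\le\tau^2\log\kappa$. So equal sums $w_i+w_j$ have estimates within $o(\tau)$ of each other, while estimates of unequal sums stay a fixed distance apart. Since $\tau\to0$, the groups are correct, and so are $F_a$ and $\fk$.

Evaluate $\mu^W\preceq\kappa\widehat Y$ and $\mu^{-W}\preceq\kappa\widehat Y^{-1}$ on the $j$th column of $Q$. This gives $Q_{ij}^2\le\kappa^2\mu^{|w_i-w_j|}$. Hence $Q=e^\Xi g$ with $g\in G$ and $\Xi=O(\mu^\gamma)$ for some $\gamma\in(0,1]$. The singular values of $\hB_Q|_{F_a}$ are then within $O(\mu^\gamma)=o(\tau)$ of those of $\cB|_{F_a}$. So the $r_a$ are correct.

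For line (3) we may assume $g=I$, so that $R_0\to R_0^\circ$. Comparison with the point $R_0Z^*\to Z^*$ gives
\[
\psi(Z)+\frac1{2\mu^2}\|(I-R_0)Z\|^2\le\psi(Z^*)+o(1).
\]
The function $\psi$ is nonnegative and has compact sublevel sets in the positive definite cone. So every cluster point of $Z$ lies in $\cL\cap F_0$ and minimizes $\psi$ there. Hence $Z\to Z^*$.
\end{proof}

\begin{theorem}[\textbf{Bound on the tracking error}]\label{thm:track}
Let $\Delta_k:=\cB_k-\cB=O(\delta_k)$, with $\delta_k$ and $\mu_k$ as in Assumptions~\ref{as:2}--\ref{as:3}. There is a linear map $\mathcal H$, depending only on $\cB$, such that Algorithm~\ref{alg:track} produces
\[
(\Pi_k,Y^{(k)})=(\Pi,Y^*)+\mathcal H\Delta_k+O(\delta_k^2).
\]
Here $Y^*\in\cK(\cB)$ has range $V(\cB)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:refine}, there are $\varrho,\kappa>0$ such that
\begin{equation}\label{eq:contract}
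\|s^+\|\le\tfrac c2\|s\|+\kappa\|\Delta\|\qquad\text{whenever }\|s\|,\|\Delta\|\le\varrho .
\end{equation}
For large $k$, the ball $\|s\|\le\varrho$ is thus invariant under {\sc Refine}$(\cB_k)$, and $\|\Delta_k\|\le\mu_k$. By Lemma~\ref{lem:ident}, from some power of two onward the pattern is correct and the error stays in this ball.

Let $s_k$ be the error at the end of iteration $k$. If $k$ is a large power of two, the error after $j$ refinements is at most $(c/2)^j\varrho+2\kappa\|\Delta_k\|$. For $j\ge k-1$ this is $O(\delta_k)$, because $\delta_k\ge c^{k-1}\delta_1$. For the other large $k$, \eqref{eq:contract} gives
\[
\frac{\|s_k\|}{\delta_k}\le\frac12\,\frac{\|s_{k-1}\|}{\delta_{k-1}}+O(1).
\]
Hence $s_k=O(\delta_k)$. In both cases, the error entering the last refinement of iteration $k$ is $O(\delta_k)$. Lemma~\ref{lem:refine} now gives $s_k=\mathcal G\Delta_k+O(\delta_k^2)$. The outputs are analytic in $s_k$, and the claim follows.
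\end{proof}

We can now prove the main result.

\begin{theorem}[\textbf{Optimization at the learning rate}]\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. There are $X^*\in\mathcal X^*(\theta^*)$ and a linear map $\mathcal J$, both depending only on $\cD^*$, such that Algorithm~\ref{alg:main} produces $X_k\succeq0$ with
\[
X_k=X^*+\mathcal J(\cD_k-\cD^*)+O(\delta_k^2).
\]
In particular, $\|X_k-X^*\|$, the infeasibility and the objective error are all $O(\delta_k)$. The first $K$ iterations take at most
\[
6K+O\big((n+m)\sqrt K\log(2+\bar D)\big)
\]
steps, where $\bar D=\sup_k\|\cD_k\|$ and the constant in this count is absolute.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:red}, the cones of both true systems are nonzero. Apply Theorem~\ref{thm:track} to the first copy. By Lemma~\ref{lem:red}(i), $\Lambda_k-\Lambda^*$ is a fixed linear function of $\cD_k-\cD^*$, up to $O(\delta_k^2)$. Since $\cB^{\rm o}[\cD,\Lambda]$ is polynomial in $(\cD,\Lambda)$, the same holds for $\cB^{\rm o}[\cD_k,\Lambda_k]-\cB^{\rm o}[\cD^*,\Lambda^*]$.

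Theorem~\ref{thm:track} therefore applies to the second copy, and gives such an expansion for $Y^{(k)}-Y^*$. By Lemma~\ref{lem:red}(ii), the map $Y\mapsto X/t$ is analytic near $Y^*$ and sends $Y^*$ to an optimal solution. This proves the expansion.

Each copy makes at most $3K$ refinements. By Lemma~\ref{lem:center}(iv), an identification at iteration $k$ takes $O((n+m)(\sqrt k+\log(2+\bar D)))$ steps. Summing over the powers of two up to $K$ gives the count.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[(i)] Let $\|\theta_k-\theta^*\|=O(q^k)$ with $q\in(0,1)$, and take $\mu_k=e^{-\sqrt k}$. There is $k_0$ such that, for every $\epsilon\in(0,1)$, $\|X_k-X^*\|\le\epsilon$ whenever $k\ge k_0+\log(1/\epsilon)/\log(1/q)$.
\item[(ii)] Let $\theta_k$ be the mean of $k$ i.i.d.\ observations with mean $\theta^*$ and finite covariance $\Sigma$. Let $\cD$ be differentiable at $\theta^*$, and take $\mu_k=1/\log(k+2)$. Then $\sqrt k(X_k-X^*)$ converges in law to $\mathcal J\cD'(\theta^*)\zeta$, where $\zeta\sim N(0,\Sigma)$.
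\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\delta_k=q^k$. For (ii), the law of the iterated logarithm shows that Assumption~\ref{as:2} holds almost surely with $\delta_k=k^{-1/3}$. Since $\sqrt k\,\delta_k^2\to0$, the claim follows from Theorem~\ref{thm:main} and the central limit theorem.
\end{proof}

We finish with lower bounds. The first shows that the scheme of \cite{AAS,AAS2} can lose an exponential factor in the rate once its pseudo-Lipschitz hypothesis is dropped, even under Slater's condition.

\begin{proposition}[\textbf{Loss in augmented Lagrangian schemes}]
For $d\ge1$, let $\mathcal U$ be the set of $x=(t,u_0,\dots,u_d)\in[-2,2]\times[0,1]^{d+1}$ with $u_i^2\le u_{i-1}$ for $1\le i\le d$. Consider
\[
\min\{t:\ h(x;\theta):=u_0-\theta u_d-t\le0,\ x\in\mathcal U\},
\]
with $\theta^*=0$ and $\theta_k=q^k$. Its unique solution is $x^*=0$. For arbitrary $\rho_k>0$ and $\lambda_k\ge0$, every minimizer $x_k$ of $t+\frac{\rho_k}2[h(x;\theta_k)+\lambda_k/\rho_k]_+^2$ over $\mathcal U$ satisfies
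\[
\|x_k-x^*\|\ge\tfrac12\,q^{k/(2^d-1)} .
\]
So does the exact solution for $\theta_k$. Algorithm~\ref{alg:main} attains $O(q^k)$ on a representation with $n,m=O(d)$.
\end{proposition}
\begin{proof}
Put $p=2^d$ and $\lambda=[\lambda_k+\rho_kh(x_k;\theta_k)]_+$. By the optimality condition, $x_k$ minimizes $t+\lambda h(x;\theta_k)$ over $\mathcal U$. If $\lambda=0$, then $t=-2$. Otherwise $u$ minimizes $u_0-\theta_ku_d$, as it does in the exact solution. Then $u_0=u_d^p$ and $u_d=(\theta_k/p)^{1/(p-1)}\ge\frac12\theta_k^{1/(p-1)}$. Each inequality $u_i^2\le u_{i-1}$ is a $2\times2$ semidefinite constraint, so Corollary~\ref{cor} gives the last claim.
\end{proof}

The next proposition shows that our rate is optimal, that some prior bound on the learning rate is needed, and that the constants must depend on the instance. Part (ii) is a version of Bakushinskii's observation \cite{Bak}. A statistical form of (iii) appears in \cite{Vor}.

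\begin{proposition}[\textbf{Limits for all schemes}]\label{prop:limits}
Fix a deterministic scheme that computes $x_k$ from $\theta_1,\dots,\theta_k$, and let $q\in(0,1)$. Each of the following occurs for some linear program in one variable and some learner.
\begin{enumerate}
\item[(i)] $|\theta_k-\theta^*|=O(q^k)$, but the error of $x_k$ is not $o(q^k)$.
\item[(ii)] $\theta_k\to\theta^*$, but the error of $x_k$ does not tend to zero.
\item[(iii)] $|\theta_j-\theta^*|\le q^j$ for all $j$, but the error at a prescribed iteration $k$ is at least $1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Use the constraint $x=\theta$ and start from $\theta_1=1$. Fix an integer $l$ with $q^l\le1/4$. After each iteration $k\in\{l,2l,\dots\}$, move the estimate by $q^k$ away from $x_k$, and otherwise keep it fixed. Let $\theta^*$ be the limit. Later moves total at most $q^k/3$. So $|x_k-\theta^*|\ge\frac23q^k$ at these iterations, while $|\theta_k-\theta^*|\le\frac43q^k$ for all $k$.

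For the other parts, use $\max\{x\in[0,1]:\theta x\le0\}$. Its solution is $1$ for $\theta=0$ and $0$ for $\theta>0$.

(ii) For $j=1,2,\dots$, hold the estimate at $1/j$ until the scheme outputs some $x_k<1/2$. If a stage never ends, the scheme fails for $\theta^*=1/j$. Otherwise it fails for $\theta^*=0$.

(iii) The history $\theta_1=\dots=\theta_k=0$ is compatible with both $\theta^*=0$ and $\theta^*=q^k$.
\end{proof}

\section{Conclusion}\label{sec:con}
We have studied semidefinite programs whose data are learned while they are being solved. The contributions are:
(i) a canonical flag for every linear matrix inequality, which is a regular solution of polynomially many rank equations;
(ii) a scheme that converges at the learning rate on every solvable instance, and is asymptotically normal when fed sample means;
(iii) lower bounds showing that this rate is optimal and that augmented Lagrangian schemes can miss it by an exponential factor in the exponent.

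The guarantee is asymptotic. Identification is assured only once $\tau$ falls below the gaps between the sums $w_i+w_j$, and these gaps can be exponentially small in $n$. Proposition~\ref{prop:limits}(iii) rules out a uniform bound on this initial phase. It remains open whether the phase can be made polynomial in the dimension and in the logarithm of a suitable condition number.

\end{document}
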